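# A COMBINATORIAL CENTRAL LIMIT THEOREM FOR THE RANKS OF NONSTATIONARY MARKOV SEQUENCES WITH BOUNDED LOG TRANSITION DENSITIES

Claude

*Autonomous unpublished manuscript*

Consider a $k$-dimensional Markov sequence of fixed order whose initial and transition densities, relative to a common product of continuous distributions, are bounded away from $0$ and $\infty$ and may change at every step. Given the marginal order statistics, every linear or serial rank order statistic with bounded terms and variance of order $n$ satisfies a Berry–Esseen bound of order $n^{-1/2}$. If the densities are also uniformly smooth, the normal approximation holds unconditionally under Noether's condition and uniform square integrability of the scores. Neither scores nor regression constants need be continuous, monotone or of bounded variation. The proofs rest on a formula, with relative error $O(1/n)$, for sums over $k$-tuples of permutations with bounded interactions of finite range.

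**1. Introduction.** When the ranks are uniformly distributed, conditions on the size of the terms suffice for asymptotic normality of a linear rank order statistic; cf. Hoeffding [15], Hájek [11] and, for the rate, Bolthausen [4]. The standard results for nonidentically distributed or dependent observations need regular scores. This applies to Hájek [12] and Ruymgaart, van Zuijlen [19] for independent variables. It also applies to Rüschendorf [18], who treated multivariate, nonstationary and dependent variables. In his Theorem 5.1 the differences of the scores and of the regression constants must form convergent signed measures of bounded weighted variation. Later work [3], [5], [14], [17] weakens the assumptions in several directions but still needs smoothness or a variation condition for the scores.

We show that conditions on size suffice for a class of sequences which are both dependent and nonstationary. Let $X_1,\dots,X_n$ be a $k$-dimensional Markov sequence of order $p$, with $k,p$ fixed. Suppose that its initial and transition densities, relative to one product of continuous distributions, lie between two positive constants. They need not be close to each other or to independence. Let $R_j$ be the vector of coordinatewise ranks of $X_j$, and let
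$$S=\sum_j a_j(R_j,\dots,R_{j+p}).$$
For bounded $a_j$ and conditional variance of order $n$ we obtain a Berry–Esseen bound of order $n^{-1/2}$ given the marginal order statistics. For uniformly smooth densities we obtain an unconditional central limit theorem under Hájek's square integrability conditions. The price is the two-sided bound on the densities, which is not required in [18] and which excludes, for example, Gaussian autoregressions.

Given the order statistics, the ranks have a weighted distribution on $k$-tuples of permutations. For independent variables and $k=1$ its normalizing constant is a permanent. McCullagh [16] gave a determinantal approximation for that case, and Gaussian limit theorems connected with such product weights are in [13] and [7]. For multidimensional permanents see Barvinok [2] on approximation algorithms, and [8] on asymptotics for quasirandom latin squares. We know of no corresponding formula or limit theorem for arbitrary bounded interactions that vary with time.

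Section 2 defines a saddle point approximation to the normalizing constant. Section 3 proves that its relative error is $O(1/n)$ and derives a variance inequality. The proof removes one variable at a time from a generating polynomial, an idea of Gurvits [10]. Our polynomials need not have the stability property which he uses. Instead we show that, once the determinant is included, each step costs only $O(n^{-2})$. Section 4 contains the Berry–Esseen bound, and Section 5 the results for rank order statistics.

**2. Weighted configurations and their saddle points.** Fix integers $k,r\ge1$ and $K>0$. Let $\Lambda\subset\mathbb Z$ be a finite set of *sites*, divided into nonempty classes $\Lambda_1,\dots,\Lambda_k$. Let $V$ be the disjoint union of sets of *values* $V_d$ with $|V_d|=|\Lambda_d|=m_d$, and put $N=|V|$. Let $\Omega$ be the set of maps $x:\Lambda\to V$ which send each $\Lambda_d$ into $V_d$, and let $\Pi$ be the set of bijections in $\Omega$.

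A *system* is a weight $W=\exp\sum_j\varphi_j$ on $\Omega$. The sum is finite, and the *potential* $\varphi_j$ depends only on the $x_i$ with $i$ in the *window* $I_j=\Lambda\cap[j,j+r]$. The potentials may depend on a parameter $\tau$. They are holomorphic for $|\tau|<1$, real for real $\tau$, and bounded in modulus by $K$. The system is *real* if it does not depend on $\tau$, and *balanced* if $\max m_d\le2\min m_d$. Define
$$Z(W)=\sum_{x\in\Pi}W(x),\qquad G(z)=\sum_{x\in\Omega}W(x)\prod_{i\in\Lambda}z_{x_i},\quad z\in\mathbb C^V. \tag{2.1}$$

Potentials with empty window contribute a common factor, which we omit in estimates. At most $(r+1)N$ potentials remain. Unless stated otherwise, the positive constants $C,c,\delta$ and those in $O(\cdot)$ depend only on $k,r,K$. They may change from line to line.

The first lemma is a form of the classical analyticity of one-dimensional systems (cf. Dobrushin [6]). We state it for arbitrary state spaces.

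LEMMA 2.1. *Let each site $i$ carry a probability measure $\nu_i$. Let the $\varphi_j$ be real potentials bounded by $K$, and let $Q$ be the probability measure proportional to $\exp(\sum\varphi_j)\otimes\nu_i$.*

a) *Let $\nu_i'$ be complex measures within $\delta$ of $\nu_i$ in total variation, and let $\varphi_j'$ be complex potentials with $|\varphi_j'-\varphi_j|\le\delta$. Then $\lambda=\exp(\sum\varphi_j')\otimes\nu_i'$ has total mass $\lambda(1)\ne0$. For $g$ depending on one window, $|\lambda(g)|\le C\sup|g|\,|\lambda(1)|$.*

b) *There is $\theta=\theta(r,K)<1$ such that, for $i<j$ and $g$ depending on the sites $\ge j$,*
$$|E_Q(g\mid x_{i'},\,i'\le i)-E_Qg|\le C\theta^{j-i}E_Q|g|. \tag{2.2}$$

PROOF. Cut $\mathbb Z$ into blocks of length $r$. Let $\xi_0,\dots,\xi_T$ be the configurations in consecutive blocks covering $\Lambda$, the first block containing no site. Let $\nu^t$ be the product of the $\nu_i$ in block $t$. The weight is $\prod w_t(\xi_t,\xi_{t+1})$ with $c\le w_t\le C$. Put $h_T=1$, and determine recursively a number $\gamma_t$ and a function $h_t$ with $\sup h_t=1$ so that
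$$Q_t(\xi,d\xi')=\frac{w_t(\xi,\xi')h_{t+1}(\xi')}{\gamma_th_t(\xi)}\,\nu^{t+1}(d\xi')$$
is a Markov kernel. Then $h_t$, $\gamma_t$ and the density of $Q_t$ lie between $c$ and $C$, and $Q$ is the Markov chain with these kernels.

Each $Q_t$ therefore contracts $\operatorname{osc}v=\sup|v(\xi)-v(\xi')|$ by a factor $\theta_0<1$. Hence the density of $\xi_{t+s}$ given $\xi_t$ differs from its unconditional density by $O(\theta_0^{s-1})$. This proves b) for $j-i\ge r$. For smaller gaps b) holds because at most $r$ potentials link the sites $\le i$ to the sites $>i$.

Define $Q_t'$ from the perturbed data with the same $h_t,\gamma_t$. As operators in the supremum norm, $Q_t'$ and $Q_t$ differ by at most $\varepsilon=C\delta$. Put $a=(1-\theta_0)/2$. If $v$ takes the value $1$ and $\operatorname{osc}v\le a$, then
$$|Q_t'v-1|\le a+2\varepsilon,\qquad \operatorname{osc}Q_t'v\le\theta_0a+4\varepsilon\le a(1-a-2\varepsilon)$$
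for small $\delta$. So $Q_t'v$ is a nonzero multiple of a function of the same kind. By induction $Q_0'\cdots Q_{T-1}'1\ne0$, that is, $\lambda(1)\ne0$.

Now halve $\delta$ and add $\log(1+sg)$ to one potential. We get $\lambda(1)+s\lambda(g)\neq0$ for all complex $s$ with $|s|\sup|g|\le c$, which completes a). □

For real functions $g_j$ of the windows $I_j$ and real $t$, (2.2) gives
$$\operatorname{Var}_Q\sum g_j\le C\sum E_Qg_j^2,\qquad E_Qe^{t\sum(g_j-E_Qg_j)}\le \exp\Big(Ct^2\sum\sup g_j^2\Big). \tag{2.3}$$
The first bound follows by summing covariances. The second is Azuma's inequality, since the martingale difference at site $i$ is at most $C\sum_{j\ge i-r}\theta^{j-i}\sup|g_j|$.

Let $N_y(x)$ be the number of sites with $x_i=y$. Let $V^\circ$ be the space of real vectors $(v_y)$ with sum zero on each $V_d$.

LEMMA 2.2. *For a real balanced system, $\log G(z)-\sum\log z_y$ attains its minimum $\Psi$ over positive $z$. The minimizer, called the scaling, is unique up to a factor in each class, and its coordinates within a class have ratios at most $C$. Let $Q(x)=W(x)\prod z_{x_i}/G(z)$ at the scaling, and let $\Gamma$ be the covariance matrix of $(N_y)$ under $Q$. Then*
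$$E_QN_y=1,\qquad v^{\mathsf T}\Gamma v\ge c\sum v_y^2\quad(v\in V^\circ). \tag{2.4}$$

PROOF. As a function of $u=\log z$ the expression is convex and unchanged by adding a constant on a class. It is at least $-CN+\sum_d\sum_{y\in V_d}(\max_{V_d}u-u_y)$. So a minimum exists, and there $E_QN_y=1$.

Given the other sites, the probability of $x_i=y$, for $i\in\Lambda_d$ and $y\in V_d$, is within constant factors of $z_y/\sum_{V_d}z_{y'}$. Summing over $i$ shows that both quantities are of exact order $1/m_d$.

For $v\in V^\circ$ take the class with the largest $\sum_{V_d}v_y^2$, and in it at least $m_d/(r+1)$ sites at mutual distances greater than $r$. Given all other sites these are independent, and each $v(x_i)$ has variance at least $cm_d^{-1}\sum_{V_d}v_y^2$. This proves (2.4). Uniqueness follows because $\Gamma$ is the Hessian in $u$. □

Write $\det'\Gamma$ for the determinant of $\Gamma$ on $V^\circ$. For real $\tau$, our approximation to $Z(W)$ is
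$$A(W)=e^{\Psi}\,(\det{}'\Gamma)^{-1/2}\prod_{d=1}^k(2\pi m_d)^{1/2}e^{-m_d}. \tag{2.5}$$

To study it we use the norm $\|z\|_1=N^{-1}\sum|z_y|$. In this norm, setting one bounded coordinate to zero is a perturbation of order $1/N$.

LEMMA 2.3. *Let $W$ be balanced and $z^0\in[1/L,L]^V$. With constants depending also on $L$, $G$ has no zero for $\|z-z^0\|_1<\delta$, $|\tau|<\delta$. On this set*
$$|\log G-\log G(z^0)|_{\tau=0}|\le CN,\qquad|\log\tilde G-\log G|\le Cq, \tag{2.6}$$
*where $\tilde G$ belongs to any system on $\Omega$ which differs from $W$ in $q$ potentials. The logarithms are taken real at $z=z^0$, $\tau=0$.*

PROOF. For $i\in\Lambda_d$ apply Lemma 2.1 a) with $\nu_i(y)=z_y^0/\sum_{V_d}z^0_{y'}$ and $\nu_i'(y)=z_y/\sum_{V_d}z^0_{y'}$. This gives $G\ne0$. The real part of the first difference in (2.6) is at most $CN$ by (2.1). Changing one potential multiplies $|G|$ by at most $C$, again by Lemma 2.1 a), and by symmetry by at least $1/C$. Finally, use the Borel–Carathéodory inequality on complex lines through $(z^0,0)$ and halve $\delta$. □

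For a set $I$ of sites and an assignment $\xi$ of values to them, put
$$\rho_{I,\xi}(z)=G(z)^{-1}\sum_{x:\,x_I=\xi}W(x)\prod_{i\notin I}z_{x_i}.$$
Substituting $\xi$ in the potentials gives a system with $\tilde G=G\rho_{I,\xi}\prod_d(\sum_{V_d}z_y)^{|I\cap\Lambda_d|}$. Hence, on the same set,
$$|\log(N^{|I|}\rho_{I,\xi})|\le C|I|. \tag{2.7}$$

Call $z$ a *saddle point* of a holomorphic function $F$ if $z_y\partial_yF(z)=1$ for all $y$. At such a point put
$$\begin{gathered}H=I+\big(z_yz_{y'}\partial_y\partial_{y'}F(z)\big)_{y,y'},\qquad\Psi(F)=F(z)-\sum\log z_y,\\ \mathcal L(F)=\Psi(F)-N-\tfrac12\log\det H.\end{gathered} \tag{2.8}$$
The next lemma shows that $\exp\mathcal L(F)$ is almost a linear function of $e^F$. In it $D=\{\|z-z^0\|_1<1/L\}$ and $\|f\|_D=\sup_D|f|$. All functions are holomorphic on $D$.

LEMMA 2.4. *Let $F_0$ be real at real points, with $\|F_0-F_0(z^0)\|_D\le LN$. Let $z^0\in[1/L,L]^V$ be a saddle point with matrix $H_0\ge I/L$. Then the following holds, with $\eta>0$ and all constants depending only on $L$.*

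a) *If $\|F-F_0\|_D\le\eta N$, then $F$ has exactly one saddle point $z$ in a fixed neighbourhood of $z^0$ in the maximum norm, and*
$$\max|z_y-z_y^0|\le C\|F-F_0\|_D/N.$$
*This point, $\Psi(F)$ and a branch of $\log\det H$ depend holomorphically on $F$, and are real if $F$ is real at real points. Moreover $|\Psi(F)-\Psi(F_0)|\le CN$ and $|\log\det H-\log\det H_0|\le1$.*

b) *Let $\|F-F_0\|_D\le\eta N/2$, let $z$ be the saddle point of $F$, and let $s=\|f\|_D\le\eta N/4$. Then*
$$\Psi(F+f)=\Psi(F)+f(z)+O(s^2/N), \tag{2.9}$$
$$\mathcal L(F+f)=\mathcal L(F)+f(z)-e^{-f(z)}\mathcal De^f+O\big((s^2+s^3)/N^2\big). \tag{2.10}$$
*Here $\mathcal D$ is a linear combination of first and second derivatives at $z$, with coefficients not depending on $f$, and $e^{-f(z)}\mathcal De^f=O((s+s^2)/N)$.*

PROOF. By Cauchy's estimate, the partial derivatives of order $q\le3$ of a function $g$ are $O(\|g\|_DN^{-q})$ on the ball of half the radius. So $J=H_0-I$ has entries $O(1/N)$. The same holds for $H_0^{-1}-I=-J+JH_0^{-1}J$, by the Cauchy–Schwarz inequality. Thus $H_0^{-1}$ is bounded in the maximum norm.

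Put $z_y=z^0_ye^{u_y}$ and $T(u)=(z_y\partial_yF-1)_y$. For $\max|u_y|\le\varepsilon$, the Jacobian of $T$ differs from $H_0$ by a diagonal matrix with entries $O(\varepsilon+\eta)$ plus a matrix with entries $O((\varepsilon+\eta)/N)$. Also $T(0)=O(\|F-F_0\|_D/N)$. Choose first $\varepsilon$ and then $\eta$ small. Then $u\mapsto u-H_0^{-1}T(u)$ is a contraction of this ball, and iteration gives the assertions on $z$ and $\Psi$.

We may assume that the entries of $Y=H_0^{-1}(H-H_0)$ are at most $1/(2N)$. Then $|\operatorname{tr}Y^q|\le2^{-q}$, and the series for $\log\det(I+Y)$ gives the required branch.

For b), let $\Psi_\lambda$ and $\Delta_\lambda$ be the values of $\Psi$ and $\log\det H$ for $F+\lambda f$. On the disc $|\lambda|<\eta N/(2s)$ they vary by $O(N)$ and $O(1)$. Cauchy's estimate gives
$$\Psi_1=\Psi_0+\Psi_0'+\tfrac12\Psi_0''+O(s^3/N^2),\qquad\Delta_1=\Delta_0+\Delta_0'+O(s^2/N^2),$$
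with $\Psi_0''=O(s^2/N)$ and $\Delta_0'=O(s/N)$.

Let $\mathsf M$ be the inverse Hessian of $F-\sum\log z_y$ at $z$. The derivative of the saddle point at $\lambda=0$ is $-\mathsf M\nabla f$. Therefore
$$\Psi_0'=f(z),\qquad\Psi_0''=-\nabla f^{\mathsf T}\mathsf M\nabla f,\qquad\Delta_0'=\operatorname{tr}(\mathsf M\nabla^2f)+v^{\mathsf T}\nabla f,$$
where $v$ does not depend on $f$. This is (2.10) with $\mathcal D=\frac12\operatorname{tr}(\mathsf M\nabla^2)+\frac12v^{\mathsf T}\nabla$. □

To apply this lemma to $A$ we fix the free factors in the scaling. Choose $\beta>0$ and sets $U_d\subset V_d$ with $|U_d|\ge m_d/2$. Let $s_d(z)$ be the average of $z$ over $U_d$, and put
$$F=\log G+\frac\beta2\sum_d(s_d-1)^2. \tag{2.11}$$

Let $\tau$ be real. Summing the saddle point equations over $V_d$ shows that a positive saddle point has $s_d=1$. So there is exactly one, namely the scaling with this normalization. At it $H=\Gamma+\beta\sum g_dg_d^{\mathsf T}$, where $g_d$ has coordinates $z_y/|U_d|$ on $U_d$ and $0$ elsewhere.

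The unit vectors $e_d=m_d^{-1/2}1_{V_d}$ satisfy $\Gamma e_d=0$ and $g_d^{\mathsf T}e_d=m_d^{-1/2}$. Add multiples of the $e_d$ to an orthonormal basis of $V^\circ$ so as to make it orthogonal to all $g_d$. This change of basis has determinant one and makes the form $H$ block diagonal. Hence $\det H=\det'\Gamma\prod(\beta/m_d)$, and
$$A(W)=(2\pi\beta)^{k/2}\exp\mathcal L(F). \tag{2.12}$$

For $\beta=N$ we have $\beta g_d^{\mathsf T}g_d\le C$ and $\beta(g_d^{\mathsf T}e_d)^2\ge1$. Together with (2.4) this gives $H\ge cI$. By Lemma 2.3, $F$ at $\tau=0$ satisfies the hypotheses of Lemma 2.4, and by Schwarz's lemma it changes by $O(|\tau|N)$ with $\tau$. So $A$, $\Psi$, $\log\det'\Gamma$ and the scaling extend holomorphically to $|\tau|<\delta$. We keep the same symbols for the extensions. Since $Q(x_I=\xi)=\rho_{I,\xi}(z)\prod_{i\in I}z_{\xi_i}$, these probabilities extend too, and
$$|\log(N^{|I|}Q(x_I=\xi))|\le C|I|\qquad(|\tau|<\delta). \tag{2.13}$$

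**3. An asymptotic formula for sums over permutations.** Let $y\in V_d$. For $i\in\Lambda_d$ let $W_i$ be the system obtained by putting $x_i=y$ and then deleting the site $i$ and the value $y$. We call this *pinning* $y$. Clearly $Z(W)=\sum_iZ(W_i)$. The approximation $A$ satisfies the same recursion with a very small error.

LEMMA 3.1. *Let $W$ and the $W_i$ be balanced, and let $N\ge N_0(k,r,K)$. Suppose that each $W_i$ is a finite sum of systems $W_{i\omega}$ which differ from $W_i$ only in the potentials with $i-r\le j\le i$. Then for $|\tau|<\delta$*
$$\Big|A(W)-\sum_{i,\omega}A(W_{i\omega})\Big|\le CN^{-2}\sum_{i,\omega}|A(W_{i\omega})|. \tag{3.1}$$

PROOF. Write $z=(\zeta,w)$ with $\zeta=z_y$. Define $F$ and $F_{i\omega}$ by (2.11), in all cases with $\beta=N$ and $U_{d'}=V_{d'}\setminus\{y\}$. The added term is then the same for all these systems and does not involve $\zeta$. Let $(\zeta^0,w^0)\in[1/L,L]^V$ be the saddle point of $F$ at $\tau=0$. All estimates below are uniform for $\|w-w^0\|_1<\delta$, $|\tau|<\delta$.

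We first eliminate $\zeta$. Put $h(w)=\partial_\zeta F(0,w)$. By Lemma 2.3 and Cauchy's estimate, $|h-1/\zeta^0|\le1/(2L)$ for small $\delta$ and large $N$. Also $\partial_\zeta^2F=O(1/N)$ and $\partial_\zeta^3F=O(N^{-2})$ for $|\zeta|\le4L$. By Rouché's theorem, $\zeta\partial_\zeta F=1$ has exactly one root $\zeta(w)$ in this disc. It is holomorphic in $(w,\tau)$ and equals $1/h+O(1/N)$. At this root put
$$\kappa(w)=\zeta^2\partial_\zeta^2F=O(1/N),\qquad F^*(w)=F(\zeta(w),w)-\log\zeta(w)-1.$$

A saddle point $w$ of $F^*$ gives a saddle point $(\zeta(w),w)$ of $F$. The matrix $H$ of $F^*$ is the Schur complement of the entry $1+\kappa$ in the matrix $H$ of $F$. Thus $F^*$ at $\tau=0$ satisfies the hypotheses of Lemma 2.4 at $w^0$. We use that lemma, with this base function, for all functions of $w$ below, decreasing the bound on $|\tau|$ if necessary. The determinant formula for a Schur complement gives
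$$\mathcal L(F)=\mathcal L(F^*)-\tfrac12\log(1+\kappa), \tag{3.2}$$
with $\kappa$ taken at the saddle point of $F^*$. This holds for real $\tau$ by uniqueness of the positive saddle point, and then for complex $\tau$ by analytic continuation.

Taylor expansion in $\zeta$ gives
$$h\zeta(w)=1-\kappa+O(N^{-2}),\qquad F(\zeta(w),w)=F(0,w)+h\zeta(w)+\tfrac12\kappa+O(N^{-2}).$$
Hence $F^\#=F(0,w)+\log h(w)$ satisfies $F^\#=F^*-\kappa/2+O(N^{-2})$. Apply (2.10) with $f=F^\#-F^*$, for which $s=O(1/N)$. The terms in $\kappa$ cancel against (3.2), and
$$\mathcal L(F^\#)=\mathcal L(F)+O(N^{-2}). \tag{3.3}$$

Next, $\partial_\zeta G(0,w)=\sum G_{i\omega}(w)$. So the functions
$$f_{i\omega}=F_{i\omega}-F^\#=\log\frac{G_{i\omega}(w)}{G(0,w)h(w)}$$
satisfy $\sum e^{f_{i\omega}}=1$ identically.

The product $G_{i\omega}(w)\sum_{y'\in V_d\setminus\{y\}}w_{y'}$ equals $\tilde G(0,w)$ for a system on $\Omega$ which differs from $W$ in at most $r+1$ potentials. Indeed, take these from $W_{i\omega}$ and extend them by zero where the value $y$ occurs among their arguments. By (2.6), $f_{i\omega}+\log N$ is bounded. Since adding a constant to a function adds the same constant to $\mathcal L$, (2.10) yields
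$$e^{\mathcal L(F_{i\omega})}=e^{\mathcal L(F^\#)}\big\{e^{f_{i\omega}}-\mathcal De^{f_{i\omega}}+O(N^{-2})|e^{f_{i\omega}}|\big\}$$
at the saddle point of $F^\#$. The expression in braces is $e^{f_{i\omega}}(1+O(1/N))$.

Sum over $i,\omega$. The first terms add up to $1$, and the second terms to $\mathcal D1=0$. Finally, $(2\pi N)^{k/2}e^{\mathcal L(F_{i\omega})}=A(W_{i\omega})$ by (2.12), first for real $\tau$ and then by continuation. With (3.3) this proves (3.1). □

For a real system without splitting, the proof and Lemma 2.4 a) also show that $W_i$ has a scaling $w^0+O(1/N)$ in the maximum norm, and that
$$A(W_i)/A(W)=\zeta^0\rho_{\{i\},y}(0,w^0)\,(1+O(1/N)). \tag{3.4}$$

Put $\bar Z(W)=\sum_{x\in\Pi}|W(x)|$. This quantity is additive under pinning. For $N\le N_0$ we have $|A|\le C\bar Z$ by Lemma 2.4 a). Pinning a value from a largest class preserves balance, and $\prod(1+CN^{-2})$ converges. So (3.1) gives by induction
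$$|A(W)|\le C\bar Z(W) \tag{3.5}$$
for all balanced systems and $|\tau|<\delta$. In the situation of Lemma 3.1, the error $\mathcal E=A-Z$ therefore satisfies
$$\Big|\mathcal E(W)-\sum\mathcal E(W_{i\omega})\Big|\le CN^{-2}\sum\bar Z(W_{i\omega}). \tag{3.6}$$

Pinning down to bounded $N$ would lose a constant factor. To avoid this we arrange that many values become indistinguishable, so that the recursion can be stopped early. The device is a version of Doeblin's splitting of a positive weight into a constant and a remainder.

From now on $a_j$ is a real function of the nonempty window $I_j$ with $|a_j|\le b_j$, and
$$S=\sum a_j,\qquad b=\max b_j>0,\qquad B^2=\sum b_j^2.$$

THEOREM 3.2. *Let $W$ be a real system with $3n/4\le m_d\le n$ for all $d$. Put $Z(t)=Z(We^{tS})$ and $A(t)=A(We^{tS})$. Then for complex $|t|<\delta/b$*
$$|Z(t)-A(t)|\le C\,\frac{1+|t|^2B^2}{n}\,Z(\operatorname{Re}t). \tag{3.7}$$
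*In particular $A(W)=Z(W)(1+O(1/n))$.*

PROOF. Put $\tau=bt$. Up to a constant factor, the weight is the product of $\psi_j=2e^{K+1}\exp(\varphi_j+ta_j)$ over the nonempty windows.

We construct further systems in which some values are marked as *neutral*. Let $p_j$ be the number of sites already deleted from window $j$. Let $\nu_j(x)$ be the number of its remaining sites which carry neutral values, so that $p_j+\nu_j\le r+1$. With $K_1=2e^{2K+2}$, the factors will satisfy, for $|\tau|<1$,
$$\begin{gathered}\operatorname{Re}\psi_j\ge2^{-p_j-\nu_j},\qquad|\psi_j|\le K_1,\qquad|\operatorname{Im}\psi_j|\le K_1|t|b_j,\\ \psi_j=2^{-p_j-\nu_j}\quad\text{whenever }\nu_j\ge1.\end{gathered} \tag{3.8}$$
This holds initially, when no value is neutral. It keeps the potentials $\log\psi_j$ bounded by a constant depending only on $r,K$.

*One splitting step.* Let $W'$ satisfy (3.8), and let $y$ be a value which is not neutral. Define $W'^y$ by marking $y$ as neutral and resetting the factors where the second line of (3.8) now requires it.

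In $W_i'$ write each of the $r+1$ factors whose window contained $i$ as
$$\psi_j=q_j+(\psi_j-q_j),\qquad q_j=2^{-p_j-1-\nu_j}.$$
Multiplying out gives $W_i'=\sum_\omega W'_{i\omega}$ with $\omega\in\{0,1\}^{r+1}$, where $\omega=0$ selects all the $q_j$. Both parts satisfy (3.8) with $p_j+1$ in place of $p_j$. Moreover $W'_{i0}=(W'^y)_i$.

Call $W'^y$ and the $W'_{i\omega}$ with $\omega\ne0$ the *children* of $W'$. Suppose all their class sizes lie in $[n/2,n]$. Applying (3.6) to $W'$ and to $W'^y$ gives
$$\Big|\mathcal E(W')-\sum_{\text{children}}\mathcal E\Big|\le Cn^{-2}\bar Z(W'). \tag{3.9}$$

By (3.8), $q_j+|\psi_j-q_j|\le|\psi_j|(1+C|t|^2b_j^2)$. Under the distribution on $\Pi$ proportional to $|W'|$, the value $y$ occupies any given site with probability at most $C/n$, because a transposition changes the weight by a bounded factor. Since also $q_j\ge c$,
$$\sum_{\text{children}}\bar Z\le\Big(1+\frac{C|t|^2B^2}n\Big)\bar Z(W'),\qquad\bar Z(W'^y)\ge c\sum_{\text{children}}\bar Z. \tag{3.10}$$

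*Repeated splitting.* Fix $t$ and let $\ell=\lfloor n/(4+4|t|^2B^2)\rfloor$. If $\ell$ is below a fixed constant, (3.7) follows from (3.5). Otherwise choose $\ell$ values in each class and apply the splitting step to them in turn. This gives a tree of depth $k\ell$, with all class sizes in $[n/2,n]$.

Call $\bar Z$, divided by its value at the root, the mass of a system. By (3.10) every level has total mass at most $C$. So the errors (3.9) add up to $O(1/n)$ relative to the root.

Fix a class, and give each system the additional weight $2^{-u}$, where $u$ is its number of neutral values in that class. By the second bound in (3.10), each of the $\ell$ steps in this class reduces the weighted mass by a further factor $1-c/2$. Take $\ell'=\lceil c_1\ell\rceil$ with $c_1$ small. The leaves with fewer than $\ell'$ neutral values in some class then have mass at most
$$C2^{\ell'}(1-c/2)^\ell\le Ce^{-c'\ell}.$$
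By (3.5) their contribution to the error is of the same order.

*Pinning.* In each remaining leaf, pin values without splitting until every class has size $\ell'$. Always take a largest class, and in it a value which is not neutral if there is one. The systems stay balanced and mass is conserved. By (3.6) the total error is at most $C\sum_{N>k\ell'}N^{-2}=O(1/\ell)$.

Only neutral values remain, so by (3.8) the weight is constant on $\Omega$. For the weight $1$ we have $Z=(\ell'!)^k$, $e^\Psi=(\ell')^{k\ell'}$ and $\det'\Gamma=1$. Stirling's formula gives $|\mathcal E|\le C\bar Z/\ell$.

The total relative error is thus $O(1/\ell)$, which is (3.7). □

Let $\mu=W/Z$ on $\Pi$. Let $U$ be the uniform distribution on $\Omega$ and $\|a\|_2^2=E_Ua^2$.

THEOREM 3.3. *Let $W$ be real with all $m_d=n$. For every injective assignment $\xi$ on a set $I$ of sites,*
$$\mu(x_I=\xi)=Q(x_I=\xi)(1+O(1/n)), \tag{3.11}$$
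*with a constant depending also on $|I|$. For arbitrary real functions $a_j$ of the windows,*
$$\operatorname{Var}_\mu\sum a_j\le C\sum\|a_j\|_2^2. \tag{3.12}$$

PROOF. We may take $n$ large. We prove (3.11) by induction on $|I|$, allowing class sizes $n-O(1)$. Let $i\in I$, $y=\xi_i$, and let $(\zeta^0,w^0)$ be the scaling as in Lemma 3.1. By Theorem 3.2 and (3.4),
$$\mu(x_i=y)=\zeta^0\rho_{\{i\},y}(0,w^0)(1+O(1/n)).$$
Apply the induction hypothesis to $W_i$, whose scaling is $w^0+O(1/n)$. By (2.7) and Cauchy's estimate, a change of order $1/n$ in $\|\cdot\|_1$ alters each $\rho$ by a factor $1+O(1/n)$. So we may evaluate the function $\rho$ of $W_i$ at $w^0$. Its product with $\rho_{\{i\},y}(0,w^0)$ is $\rho_{I,\xi}(0,w^0)$, and here $(0,w^0)$ may be replaced by $(\zeta^0,w^0)$. This proves (3.11).

For (3.12), set $a_j=0$ where the assignment on $I_j$ is not injective. Then (3.11) and (2.13) give
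$$E_\mu a_j=E_Qa_j+O(\|a_j\|_2/n). \tag{3.13}$$
If $I_j,I_l$ are disjoint, $i\in I_j$ and $i'\in I_l$, the Cauchy–Schwarz inequality gives
$$E_U\big(|a_ja_l|1\{x_i=x_{i'}\}\big)\le\|a_j\|_2\|a_l\|_2/n.$$
Hence the covariances of $a_j,a_l$ under $\mu$ and $Q$ differ by $O(\|a_j\|_2\|a_l\|_2/n)$. By (2.2),
$$|\operatorname{Cov}_\mu(a_j,a_l)|\le C(\theta^{|j-l|}+1/n)\|a_j\|_2\|a_l\|_2.$$
For overlapping windows this bound follows from (3.11) and (2.13). Summation gives (3.12). □

**4. A Berry–Esseen bound.** Let $W$ be real with all $m_d=n$. Define
$$M=E_QS,\qquad\sigma^2=\min_{v\in V^\circ}\operatorname{Var}_Q\Big(S-\sum_iv(x_i)\Big). \tag{4.1}$$
Both refer to the Markov measure $Q$, under which values may be repeated. Theorem 3.2 will control the characteristic function of $S$ at moderate arguments. For large arguments we use disjoint transpositions.

LEMMA 4.1. *Let $\sigma\ge\gamma B$ with $\gamma>0$. There are $n_\gamma$ and $c_\gamma>0$, depending only on $k,r,K,\gamma$, such that for $n\ge n_\gamma$ and real $|t|\le\delta/b$*
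$$|E_\mu e^{itS}|\le\exp(-c_\gamma t^2B^2).$$

PROOF. Put $D_i=S-E_U(S\mid x_{i'},\,i'\ne i)$. This function depends on the sites in $[i-r,i+r]$. It is bounded by $b_i^*=2\sum_{j=i-r}^ib_j$, and $\sum b_i^{*2}\le CB^2$. For $y\in V_d$ put $v(y)=n^{-1}\sum_{i\in\Lambda_d}E_U(D_i\mid x_i=y)$.

Under $U$, the martingale differences of $S-\sum v(x_i)$ are $E_U(D_i-v(x_i)\mid x_{i'},\,i'\le i)$. Each depends on one window. So (2.3) and (2.13) give
$$\sigma^2\le C\sum_iE_U(D_i-v(x_i))^2. \tag{4.2}$$

Regard $D_i$, as a function of $x_i$, as a random element of $L^2(V_d)$ with the uniform measure. For an independent copy $(D_i')$,
$$n^{-1}\sum_{i,i'\in\Lambda_d}E\|D_i-D_{i'}'\|^2=2\sum_{i\in\Lambda_d}E\|D_i-v\|^2.$$
Call $e=\{i,i'\}$ a *pair* if the two sites belong to one class and $|i-i'|>2r$. Let $\Delta_e$ be the change in $S$ when $x_i$ and $x_{i'}$ are exchanged. Then $E_U\Delta_e^2=2E\|D_i-D'_{i'}\|^2$. The terms with $|i-i'|\le2r$ contribute $O(B^2/n)$ to the last display. So (4.2) gives, for large $n$,
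$$\sum_eE_U\Delta_e^2\ge c\gamma^2nB^2.$$

For small $c_2$, at least half of this sum comes from pairs with
$$E_U\Delta_e^2\ge c_2\gamma^2(b_i^{*2}+b_{i'}^{*2}). \tag{4.3}$$
Each pair lies within distance $2r$ of at most $Cn$ others. For fixed $0<\varepsilon<1$, greedy colouring and subdivision therefore split the pairs (4.3) into at most $Cn/\varepsilon$ families, each with at most $\varepsilon n$ pairs and with all sites more than $2r$ apart. One family $\mathcal F$ has
$$\sum_{e\in\mathcal F}E_U\Delta_e^2\ge c\varepsilon\gamma^2B^2. \tag{4.4}$$

Under $\mu$, condition on the configuration up to exchanges within the pairs of $\mathcal F$. The exchanges are then independent, with probabilities in $[c,1-c]$, and they act additively on $S$. As $|t\Delta_e|\le1$,
$$|E_\mu e^{itS}|\le E_\mu\prod_{e\in\mathcal F}(1-ct^2\Delta_e^2).$$

Reveal the $r$-neighbourhoods of these pairs one after another. Suppose the next has $q\le4r+2$ sites. Any two injective assignments of unused values to it are related by a permutation of at most $2q$ unused values, and this changes $W$ by a bounded factor. So each has conditional probability at least $cn^{-q}$. All other assignments together have $U$-probability $O(\varepsilon+1/n)$.

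Choose $\varepsilon$ small in terms of $\gamma$, and $n$ large. By (4.3), the conditional expectation of $\Delta_e^2$ is then at least $cE_U\Delta_e^2$. Successive conditioning and (4.4) complete the proof. □

THEOREM 4.2. *For every real system with all $m_d=n$,*
$$|E_\mu S-M|\le Cb,\qquad|\operatorname{Var}_\mu S-\sigma^2|\le Cb^2. \tag{4.5}$$
*If $\sigma\ge\gamma B$ with $\gamma>0$, and $\Phi$ is the standard normal df, then*
$$\sup_s|\mu(S\le M+\sigma s)-\Phi(s)|\le C_\gamma\,b/B, \tag{4.6}$$
*where $C_\gamma$ depends only on $k,r,K,\gamma$.*

PROOF. Normalize $B=1$, so that $cn^{-1/2}\le b\le1$. For bounded $n$ the assertions are trivial.

Let $G_t$ and $\Psi(t)$ belong to $We^{tS}$, and put $f_t=\log(G_t/G_0)$. By Lemma 2.1 a), $|\partial_tf_t|\le C\sum b_j\le Cn^{1/2}$ on the set of Lemma 2.3. Thus (2.9) gives, for $|t|<\delta/b$,
$$\Psi(t)-\Psi(0)=\log E_Qe^{tS}+O(|t|^2).$$
By (2.3), the real part of $\log E_Qe^{t(S-M)}$ is at most $C|t|^2$. The Borel–Carathéodory inequality shows that $\Psi(t)-\Psi(0)-tM=O(b^{-2})$ on a disc of half the radius.

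Differentiating the minimum which defines $\Psi$ gives $\Psi'(0)=M$ and $\Psi''(0)=\sigma^2$, since the Hessian in $(t,\log z)$ is the covariance matrix of $(S,(N_y))$. Further, $\log\det'\Gamma$ varies by $O(1)$ on the disc. Cauchy's estimate now yields
$$\log\frac{A(t)}{A(0)}=tM+\tfrac12t^2\sigma^2+O(b|t|+b|t|^3). \tag{4.7}$$
It also shows that the first two derivatives of the left side at $0$ are $M+O(b)$ and $\sigma^2+O(b^2)$.

By (3.7) and (4.7), $\log(Z(t)/A(t))=O(1/n)$ for complex $|t|\le\delta$. Its first two derivatives at $0$ are therefore $O(1/n)$, and (4.5) follows.

For real $t$ put $\chi(t)=E_\mu e^{it(S-M)}$ and $\chi_1(t)=e^{-itM}A(it)/A(0)$. Let $T=c_\gamma'/b$ with $c_\gamma'$ small. For $|t|\le T$, (4.7) gives
$$|\chi_1(t)-e^{-\sigma^2t^2/2}|\le Cb(|t|+|t|^3)e^{-\sigma^2t^2/4}.$$
By (3.7), $|\chi-\chi_1|\le C(1+t^2)/n$. For $|t|\le\delta$, Schwarz's lemma improves this to $C|t|/n$. So the integral of $|\chi(t)-e^{-\sigma^2t^2/2}|/|t|$ over $|t|\le\min(T,n^{1/4})$ is at most $C_\gamma(b+n^{-1/2})$. By Lemma 4.1 the same bound holds over $n^{1/4}\le|t|\le T$. Esseen's smoothing inequality adds a term $C/(\sigma T)$ and gives (4.6). □

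**5. Multivariate rank order statistics.** Fix $k\ge1$ and $p\ge0$. For each $n>p$ let $X_j=(X_{j1},\dots,X_{jk})$, $1\le j\le n$, be random vectors, whose distribution may depend on $n$.

ASSUMPTION A. There are continuous distributions $\nu_{n1},\dots,\nu_{nk}$ on $\mathbb R$ such that, relative to $(\nu_{n1}\otimes\cdots\otimes\nu_{nk})^{\otimes n}$, the sample has a density proportional to
$$\exp\sum_{j=1}^{n-p}\varphi_{nj}(x_j,\dots,x_{j+p}),\qquad|\varphi_{nj}|\le K.$$

ASSUMPTION B. The $\nu_{nd}$ are uniform on $[0,1]$. The first partial derivatives of the $\varphi_{nj}$ are bounded by $K$ and are Hölder continuous with constant $K$ and a fixed exponent $\alpha\in(0,1]$.

Assumption A covers the Markov sequences of Section 1. Assumption B is needed only after a strictly increasing transformation of each coordinate.

Let $R_j=(R_{j1},\dots,R_{jk})$, where $R_{jd}$ is the rank of $X_{jd}$ among $X_{1d},\dots,X_{nd}$. Let $X^*$ be the family of all marginal order statistics, and let
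$$S_n=\sum_{j=1}^{n-p}a_{nj}(R_j,\dots,R_{j+p}). \tag{5.1}$$

Identify $(j,d)$ with the site $k(j-1)+d$. Take $r=k(p+1)$, and let $V_d$ be a copy of $\{1,\dots,n\}$, so that $X^*=(X_y^*)_{y\in V}$. Under the reference measure the ranks are uniform on $\Pi$ and independent of $X^*$. Under Assumption A, therefore, their distribution given $X^*$ is the measure $\mu$ of the real system whose potentials are the $\varphi_{nj}$ evaluated at the order statistics. We use this version of the conditional distribution, and write $M(X^*)$, $\sigma(X^*)$ for (4.1).

The norm $\|a_{nj}\|_2$ is the root mean square over the grid $\{1,\dots,n\}^{k(p+1)}$. For unbounded scores we assume that there are $b_{nj}\ge0$ with
$$\sum_jb_{nj}^2=1,\qquad\max_jb_{nj}\to0,\qquad\lim_{T\to\infty}\limsup_{n\to\infty}\sum_j\big\|a_{nj}1\{|a_{nj}|>Tb_{nj}\}\big\|_2^2=0. \tag{5.2}$$

THEOREM 5.1. *Let Assumption A hold.*

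a) *Let $|a_{nj}|\le b_j$, $b=\max b_j>0$ and $B^2=\sum b_j^2$. For $\gamma>0$ and every value of $X^*$ with $\sigma(X^*)\ge\gamma B$,*
$$\sup_s\big|P\big(S_n\le M(X^*)+\sigma(X^*)s\mid X^*\big)-\Phi(s)\big|\le C(k,p,K,\gamma)\,b/B.$$
*For every value of $X^*$, the conditional mean is $M(X^*)+O(b)$ and the conditional variance is $\sigma^2(X^*)+O(b^2)$.*

b) *Under (5.2), the Lévy distance between the conditional distribution of $S_n-E(S_n\mid X^*)$ and $N(0,\operatorname{Var}(S_n\mid X^*))$ tends to zero uniformly in $X^*$.*

PROOF. Part a) is Theorem 4.2. For b), replace $a_{nj}$ by $a_{nj}1\{|a_{nj}|\le Tb_{nj}\}$. By (3.12) and (5.2), the conditional variance of the remainder is uniformly small for large $T$ and $n$. For the truncated statistic we have $B=T$ and $b\to0$. If $\sigma\ge\gamma T$, part a) applies. Otherwise its conditional variance is at most $\gamma^2T^2+o(1)$, and both distributions are close to the point mass at zero. Let $n\to\infty$, then $\gamma\to0$, then $T\to\infty$. □

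THEOREM 5.2. *Let Assumptions A, B and (5.2) hold. Then $\operatorname{Var}S_n$ is bounded, and the Lévy distance between the distribution of $S_n-ES_n$ and $N(0,\operatorname{Var}S_n)$ tends to zero. In particular, if $\liminf\operatorname{Var}S_n>0$, then*
$$(S_n-ES_n)/(\operatorname{Var}S_n)^{1/2}\Rightarrow N(0,1).$$

PROOF. We show that the conditional mean is asymptotically a sum of small terms, and that the conditional variance is asymptotically constant. Constants may now depend on the sequence of scores.

Set $a_{nj}=0$ on tuples with a repeated rank in some coordinate. By (5.2), $\sum\|a_{nj}\|_2^2\le C$, and so $\sum\|a_{nj}\|_2\le Cn^{1/2}$. By (3.13),
$$E(S_n\mid X^*)=M(X^*)+O(n^{-1/2}). \tag{5.3}$$

*The order statistics.* Let $F_{nd}$ be the empirical df of coordinate $d$, and $\bar F_d=EF_{nd}$. The density $\bar f_d$ of $\bar F_d$ lies between $c$ and $C$ and is uniformly Lipschitz, since this is true of the conditional density of each $X_{jd}$ given all other variables. For $y\in V_d$ put $q_y=\bar F_d^{-1}(y/n)$.

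For an interval $J\subset[0,1]$ let $N_J=\sum_j1\{X_{jd}\in J\}$. By (2.2), the martingale difference of $N_J$ at time $j$ is bounded by $1\{X_{jd}\in J\}+C|J|$, and its conditional variance is at most $C|J|$. Bernstein's inequality for martingales [9] gives
$$P(|N_J-EN_J|>s)\le2\exp\big(-cs^2/(n|J|+s)\big).$$

Apply this to all intervals with endpoints in $n^{-1}\mathbb Z$, and use monotonicity for the others. Outside an event of probability $O(n^{-2})$,
$$|N_J-EN_J|\le C\big((n|J|)^{1/2}\log n+\log^2n\big)\quad\text{for all }J\text{ and }d.$$
Since $F_{nd}(X_y^*)=\bar F_d(q_y)$, we obtain there $\varepsilon_n:=\max|X_y^*-q_y|\le Cn^{-1/2}\log n$. A second application gives a representation of Bahadur's type [1], uniformly in $y\in V_d$:
$$X_y^*-q_y=-\frac{F_{nd}(q_y)-\bar F_d(q_y)}{\bar f_d(q_y)}+O(n^{-3/4}\log^2n). \tag{5.4}$$

*The conditional mean.* The quantity $M$ is a smooth function of the potentials. Along any direction of supremum norm one it extends holomorphically to a disc of radius $\delta$, where by (2.13) it is bounded by $C\sum\|a_{nj}\|_2\le Cn^{1/2}$. So its derivative has norm $O(n^{1/2})$, and for an increment of small norm $\varepsilon$ the remainder is $O(n^{1/2}\varepsilon^2)$.

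By Assumption B, the potentials at $X^*$ and at $q$ differ by a linear function of $X^*-q$, of bounded norm, plus $O(\varepsilon_n^{1+\alpha})$. Hence there are nonrandom $g_y$ with $\sum|g_y|\le Cn^{1/2}$ such that
$$M(X^*)=M(q)+\sum_yg_y(X_y^*-q_y)+O(n^{1/2}\varepsilon_n^{1+\alpha}).$$

Insert (5.4). On the exceptional event all terms are $O(n^{1/2})$. With (5.3) we get
$$E(S_n\mid X^*)=M(q)+T_n+o(1)\quad\text{in }L^2, \tag{5.5}$$
where $T_n=\sum_{j,d}\{l_d(X_{jd})-El_d(X_{jd})\}$ and
$$l_d(x)=-\frac1n\sum_{y\in V_d}\frac{g_y1\{x\le q_y\}}{\bar f_d(q_y)}=O(n^{-1/2}).$$
By Lemma 2.1 a), $\log Ee^{tT_n}$ is holomorphic for $|t|<cn^{1/2}$, and its real part is at most $Cn$. The inequalities of Borel–Carathéodory and Cauchy give $\operatorname{Var}T_n=O(1)$ and, for fixed real $t$,
$$\log Ee^{itT_n}=-\tfrac12t^2\operatorname{Var}T_n+O(n^{-1/2}). \tag{5.6}$$

*The conditional variance.* Let two real systems have potentials which differ by at most a small $\varepsilon$. By (2.13), the marginals of their measures $Q$ on any two windows agree up to a factor $1+O(\varepsilon)$. Together with (2.2), this shows that the two variances of a sum $\sum h_j$ of functions of the windows differ by at most
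$$C\sum_{s\ge0}\min(\varepsilon,\theta^s)\sum_j\|h_j\|_2^2\le C\varepsilon^{1/2}\sum_j\|h_j\|_2^2.$$
The minimizer in (4.1) is an orthogonal projection, so (2.4) and (2.3) give $\sum v_y^2\le C\operatorname{Var}_QS\le C$. Using each system's minimizer in the other system, we see that the two values of $\sigma^2$ differ by $O(\varepsilon^{1/2})$.

For each truncated statistic in the proof of Theorem 5.1 it follows that $\sigma^2(X^*)-\sigma^2(q)\to0$ in probability. By (4.5) and (3.12), the bounded variables $\operatorname{Var}(S_n\mid X^*)$ therefore differ from their expectations $v_n$ by $o(1)$ in probability.

Theorem 5.1 b), (5.5) and (5.6) now give
$$Ee^{it(S_n-ES_n)}=e^{-t^2v_n/2}Ee^{itT_n}+o(1)=e^{-t^2(v_n+\operatorname{Var}T_n)/2}+o(1).$$
By (5.5), $\operatorname{Var}S_n=v_n+\operatorname{Var}T_n+o(1)$, which is bounded. Passing to subsequences along which it converges completes the proof. □

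REMARK 5.1.

a) For $|a_{nj}|\le1$ and conditional variance of order $n$, the bound in Theorem 5.1 a) is $O(n^{-1/2})$. This order cannot be improved, since an integer-valued statistic with variance $O(n)$ has an atom of size at least $cn^{-1/2}$.

b) The scores in Theorem 5.1 a) may depend on $X^*$. For $k=1$ the real line may be replaced, through a Borel isomorphism, by any Polish space with an atomless reference measure, and $X^*$ is then the unordered sample. Under Assumption A that part therefore covers bounded scores computed by any symmetric rule from the sample, such as functions of depth ranks or optimal transport ranks.

c) For discontinuous scores some condition on the distributions is needed for an unconditional result, even with independent observations; cf. the counterexample in Hájek [12], Section 6. We do not claim that Assumption B is the weakest possible.

EXAMPLE 1.

a) The statistics studied in [18] have the form $\sum_jc_{nj}J_n(R_j/n)$. Take $b_{nj}=|c_{nj}|$, grouping the last $p+1$ terms into one. Then (5.2) holds if $\sum c_{nj}^2=1$, $\max|c_{nj}|\to0$, and the $J_n^2$ are uniformly integrable on the grid. The last condition holds when $J_n$ is obtained by averaging any $J\in L^2([0,1]^k)$ over the grid cells. Under Assumptions A and B, Theorem 5.2 thus applies to every square integrable score function and all regression constants satisfying Noether's condition.

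b) Consider an inhomogeneous Markov chain of length $n$ on $n$ states, with initial and transition probabilities between $e^{-K}/n$ and $e^K/n$. Suppose each state is visited once in expectation, and let $\Gamma$ be the covariance matrix of the numbers of visits. The scaling is constant, and Theorem 3.2 gives
$$P(\text{every state is visited})=\frac{n!}{n^n}(\det{}'\Gamma)^{-1/2}(1+O(1/n)).$$
For independent steps with doubly stochastic matrix $\mathsf P$, the left side is the permanent of $\mathsf P$ and $\Gamma=I-\mathsf P^{\mathsf T}\mathsf P$. This is the approximation of McCullagh [16].

c) For fixed $k\ge2$ and any array with entries $w(j,y_1,\dots,y_k)\in[e^{-K},e^K]$, formula (2.5) approximates the multidimensional permanent
$$\sum_{\pi_1,\dots,\pi_k}\prod_{j=1}^nw(j,\pi_1(j),\dots,\pi_k(j))$$
with relative error $O(1/n)$.

## REFERENCES

[1] Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

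[2] Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions.* Springer, Cham.

[3] Berghaus, B., Bücher, A. and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. *Bernoulli* **23** 743–772.

[4] Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* **66** 379–386.

[5] Bücher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. *J. Multivariate Anal.* **119** 61–70.

[6] Dobrushin, R. L. (1973). Analyticity of correlation functions in one-dimensional classical systems with slowly decreasing potentials. *Comm. Math. Phys.* **32** 269–289.

[7] Duan, D., Lyu, H. and Powell, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

[8] Eberhard, S., Manners, F. and Mrazović, R. (2023). Transversals in quasirandom latin squares. *Proc. London Math. Soc.* **127** 84–115.

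[9] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probability* **3** 100–118.

[10] Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* **15** R66.

[11] Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* **32** 506–523.

[12] Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* **39** 325–346.

[13] Harchaoui, Z., Liu, L. and Pal, S. (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli* **30** 1945–1970.

[14] Harel, M. and Puri, M. L. (1993). Weak convergence of the simple linear rank statistic under mixing conditions in the nonstationary case. *Theory Probab. Appl.* **38** 405–422.

[15] Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* **22** 558–566.

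[16] McCullagh, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.* **84** 404–414.

[17] Radulović, D., Wegkamp, M. and Zhao, Y. (2017). Weak convergence of empirical copula processes indexed by functions. *Bernoulli* **23** 3346–3384.

[18] Rüschendorf, L. (1976). Asymptotic distributions of multivariate rank order statistics. *Ann. Statist.* **4** 912–923.

[19] Ruymgaart, F. H. and van Zuijlen, M. C. A. (1978). Asymptotic normality of multivariate linear rank statistics in the non-i.i.d. case. *Ann. Statist.* **6** 588–602.
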